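# Barvinok's naive algorithm and the hardness of exactly feasible Distance Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a feasible distance geometry instance in $\mathbb R^K$, Barvinok's naive algorithm stretches each edge by a multiple of a chi variable. We show that, for every fixed $K\ge2$, this error law is unavoidable in the worst case. Even when the instance has an exact realization in the plane, it is NP-hard under randomized reductions to find a placement of bounded mean stretch whose stretch distribution is far from all mixtures of such laws. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the rescaled algorithm has the optimal worst-case guarantee for every continuous, efficiently computable loss of at least linear and at most polynomial growth. For the mean distance error in $\mathbb R^3$, the threshold is 32.0% of the mean edge length. We also find the threshold for interval data with a fixed ratio of endpoints. Our reduction starts from the recently announced Unique Games Theorem and removes its completeness error.

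*Keywords:* distance geometry, semidefinite programming, hardness of approximation, perfect completeness

## 1. Introduction

This paper is about the following problem [3].

**Distance Geometry Problem (DGP).** The input is a dimension $K$ and a simple graph $G=(V,E,d)$ with positive edge lengths. Find $x:V\to\mathbb R^K$ such that
$$\forall e=\{u,v\}\in E\qquad \|x_u-x_v\|=d_e. \tag{1}$$

We call any map $x:V\to\mathbb R^K$, injective or not, a *placement*. A solution of (1) is a *realization*, and an instance that has one is *feasible*.

Liberti and Vu [1] adapted Barvinok's naive algorithm [2] to the DGP. They project a solution of the Semidefinite Programming (SDP) relaxation to $\mathbb R^K$ with a Gaussian matrix, run a local solver from there, and measure the result by, among other things, its mean distance error (MDE). They close with a referee's question: when is the local descent guaranteed to do well? A more basic question lies behind it. Knowing only that the instance is feasible, how much can *any* efficient method be guaranteed to gain over the naive point? We show that it cannot be guaranteed any gain beyond a rescaling.

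The *stretch* of $e=\{u,v\}$ is $\tau_e=\tau_e(x)=\|x_u-x_v\|/d_e$. Fix an integer $\alpha\ge0$, and let $\mathbb E_e$ denote the average over edges with weights proportional to $d_e^\alpha$. A loss function $\varphi$ defines the error
$$\operatorname{err}_\varphi(x)=\mathbb E_e\,\varphi(\tau_e).$$
For $\alpha=1$ and $\varphi(t)=|t-1|$, this is the MDE divided by the mean edge length. The usual normalized stress functions also have this form. Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^K$, and put
$$\beta(\varphi)=\inf_{s\ge0}\mathbb E\,\varphi(s\chi).$$

We prove three results for every fixed $K\ge2$. In each, hardness means NP-hardness under randomized reductions, on instances that are exactly feasible in $\mathbb R^2$.

(i) It is hard to find a placement of bounded mean stretch whose stretch distribution is far from every scale mixture of $\chi$ (Thm. 11).

(ii) For every admissible loss (Def. 1), the rescaled naive algorithm has expected error at most $\beta(\varphi)+\varepsilon$, and error $\beta(\varphi)-\varepsilon$ is hard to achieve (Thm. 12).

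(iii) The algorithm is optimal in the same sense for the MDE of the interval DGP (*i*DGP), when all intervals have the same fixed ratio of endpoints (Thm. 13).

The only deep result we use is Khot's Unique Games Conjecture [11], whose proof appears in the preprint [12]. A reader who prefers not to rely on that preprint may take our hardness results as conditional on the conjecture.

Saxe [4] proved that the DGP and a version with small tolerances are NP-hard; see also [5]. Hardness is also known for minimum-distortion embedding [6] and for some multidimensional scaling objectives [7, 8]. These results do not determine the average error attainable on feasible instances. On the positive side, [9] bounds the extreme stretches of Gaussian rounding, and [10] proves landscape guarantees for complete graphs.

The closest precedents are the theorems that derive optimality of SDP rounding from unique games [13, 14]. In particular, the constant $(\mathbb E\chi)^2/K$ is the threshold for the rank-constrained positive semidefinite Grothendieck problem [15]. Such reductions normally inherit a completeness error, because exactly satisfiable unique games are easy. Perfect completeness has recently been obtained for 4-to-1 and 2-to-1 games [16, 17], but our geometric test needs bijective constraints.

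We therefore remove the error ourselves. We first make the violated constraints small in operator norm, and not only in measure. In a sparse random sample of the instance they then form no long chains, which lets us repair all of them by moving points. Three known ideas also enter: coarse differentiation [18], a four-point linearity test like those in [19], and sparsification by sampling [20].

Sect. 2 recalls the naive algorithm. Sect. 3 proves (i) and (ii), and Sect. 4 proves (iii). Sect. 5 gives numerical values and open questions.

## 2. The naive algorithm

With a scale parameter $s\ge0$, the algorithm reads:

1. find $X\succeq0$ with $X_{uu}+X_{vv}-2X_{uv}=d_{uv}^2$ for every edge;
2. write $X=TT^\top$;
3. draw a $|V|\times K$ matrix $y$ of independent standard Gaussians;
4. output the rows of $sTy$.

The choice in [1] is $s=1/\sqrt K$.

**Definition 1.** A loss $\varphi:[0,\infty)\to[0,\infty)$ is *admissible* if it is continuous, can be evaluated to any precision in polynomial time, and satisfies $ct-C\le\varphi(t)\le C(1+t)^C$ for some $c,C>0$.

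**Proposition 2.** *Let $\varphi$ be admissible and $\varepsilon>0$. For a suitable $s$, the algorithm runs in polynomial time and has expected error at most $\beta(\varphi)+\varepsilon$ on every feasible instance.*

*Proof.* The rows of $T$ satisfy $\|T_u-T_v\|=d_{uv}$ on edges, so every $\tau_e$ has the law of $s\chi$. The function $s\mapsto\mathbb E\varphi(s\chi)$ is continuous. It therefore suffices to perform the steps with a small fixed relative error on each edge, which takes polynomial time. □

Let $\Psi$ be the set of 1-Lipschitz functions $[0,\infty)\to[0,1]$. We shall also use *weighted instances*, in which $\mathbb E_e$ refers to an arbitrary prescribed distribution on edges.

**Definition 3.** An instance is *$\varepsilon$-resistant* if, for every placement in $\mathbb R^K$ and every $\psi\in\Psi$,
$$\mathbb E_e\,\psi(\tau_e)\ \ge\ \beta(\psi)-\varepsilon\,(1+\mathbb E_e\tau_e). \tag{2}$$

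Our aim is to show that feasible instances are hard to distinguish from resistant ones.

## 3. Optimality of the naive algorithm

Throughout this section $K$ and $\alpha$ are fixed, and constants may depend on them.

### 3.1. Unique games whose violations have small norm

A *game* consists of a finite probability space $(U,\mu)$ of full support, a label set $[R]$, and a random constraint $(u,v,\pi)$, where $\pi$ is a permutation of $[R]$. Both $u$ and $v$ have law $\mu$, and $(v,u,\pi^{-1})$ has the same law as $(u,v,\pi)$. The game is *loopless* if $u\ne v$ always.

A labeling $\ell:U\to[R]$ satisfies the constraint if $\pi(\ell(u))=\ell(v)$. The *value* of the game is the largest probability of satisfaction. The *norm* of an event $B$ is
$$\|B\|=\sup\big\{\mathbb E[1_B\,f(u)g(v)]\ :\ \|f\|_{L^2(\mu)},\ \|g\|_{L^2(\mu)}\le1\big\}.$$
It is monotone and subadditive in $B$.

**Theorem 4** (Unique Games Theorem [12, Thm. 1.1]). *For every $\xi\in(0,1/2)$ there is a polynomial-time reduction from 3SAT to bipartite games with a fixed label set, which sends satisfiable formulas to games of value at least $1-\xi$ and unsatisfiable formulas to games of value at most $\xi$.*

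Here the random constraint is a uniformly chosen constraint of the instance in [12], with a random orientation. We strengthen the first conclusion.

**Proposition 5.** *For all $\rho,\zeta\in(0,1)$ there is a polynomial-time reduction from 3SAT to loopless games with a fixed label set such that:*

*(a) if the formula is satisfiable, then for some labeling the event that the constraint is violated has norm at most $\rho$;*

*(b) otherwise, the value is at most $\zeta$.*

*Proof.* Choose a positive rational $\gamma\le\min(\rho,\zeta)/4$. Then choose integers $k$ with $(1-\gamma)^k\le\gamma$ and $S\ge3k/\gamma$. Next choose integers $S=n_1<\dots<n_{S+1}$, and then $\kappa>0$, such that
$$n_i\Big(n_{i+1}^{-1}+\big(6n_{i+1}^{-1/2}+\kappa\big)^{1/2}\Big)\le 1/S\qquad(i\le S). \tag{3}$$
Finally, apply Thm. 4 with $\xi$ so small that $k\xi\le\gamma$ and $2k\sqrt{\xi/\kappa}\le\gamma$. Let $(U,\mu)$ and $[R]$ refer to the resulting game.

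*Construction.* A *step* is a random constraint $(u,v,\pi)$, replaced by $(u,u,\mathrm{id})$ with probability $1/2$. A *walk* is a stationary Markov chain of $n_i$ steps, with $i$ uniform in $[S]$. Composing its permutations gives a constraint between its ends.

The new game has vertex set $\{0,1\}\times U^k$, with the uniform measure times $\mu^k$, and label set $[k]\times[R]$. Its random constraint flips the bit and chooses triples $(u_i,v_i,\pi_i)$ independently for $i\le k$. With probability $1-\gamma$, the triple comes from a walk. With probability $\gamma$, coordinate $i$ is *refreshed*: $u_i,v_i$ are independent samples from $\mu$, and $\pi_i=\mathrm{id}$. The permutation is $(i,a)\mapsto(i,\pi_i(a))$. This game is loopless and can be written down in polynomial time.

*Proof of (b).* For any two labelings $\ell,\ell'$ of $U$, a walk has $\pi(\ell(u))=\ell'(v)$ with probability at most $\xi+2^{-S}$. To see this, condition on the number of non-loop steps, which is zero with probability at most $2^{-S}$. If there is one such step, the bound $\xi$ holds because the game is bipartite. If there are more, pull $\ell'$ back along all but the first of them. This gives a random labeling, to which the one-step bound applies.

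Now consider a labeling of the new game. The coordinate named by the label of the first end is refreshed with probability $\gamma$. For each fixed $i$, conditioning on everything outside coordinate $i$ turns the second components of the two labels into two labelings of $U$. Hence the value is at most $\gamma+k(\xi+2^{-S})\le\zeta$.

*Proof of (a).* Let $\ell$ have value at least $1-\xi$. Given $Z\subseteq U$, call a step *faulty* if exactly one end lies in $Z$, or if neither does and $\ell$ violates it. Choose $Z$ to minimize
$$\Pr(\text{faulty})+\kappa\mu(Z).$$
Comparison with the empty set gives $\mu(Z)\le\xi/\kappa$.

If $Z$ is replaced by $Z\cup A$, steps with both ends in $A$ are not faulty, and steps with no end in $A$ keep their status. Minimality therefore implies
$$\Pr(\text{faulty},\,u\in A)\le2\Pr\big(1_A(u)\ne1_A(v)\big)+\kappa\mu(A).$$
Let $P$ be the Markov operator of a step, and let $(\Phi f)(u)=\mathbb E[1_{\rm faulty}f(v)\mid u]$. Both are self-adjoint. Since loops are never faulty, the spectra of $P$ and $P-\Phi$ lie in $[0,1]$. Integrating the last inequality over the sets $A=\{f^2>t\}$ and using Cauchy–Schwarz, we get
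$$\begin{aligned}\|\Phi f\|^2\le\mathbb E[1_{\rm faulty}f(u)^2]&\le2\,\mathbb E|f(u)^2-f(v)^2|+\kappa\|f\|^2\\&\le6\|f\|\,\langle f,(I-P)f\rangle^{1/2}+\kappa\|f\|^2.\end{aligned}$$
As $\|(I-P)P^n\|\le1/n$, it follows that $\|\Phi P^n\|^2\le6n^{-1/2}+\kappa$.

Put $X=I-(P-\Phi)^{n_i}$ and $Y=P^{n_{i+1}}$. By (3),
$$\|XY\|\le n_i\|(I-P+\Phi)Y\|\le1/S.$$
Since $0\preceq X,Y\preceq I$, we obtain
$$X=(I-Y)X(I-Y)+XY+YX(I-Y)\preceq I-Y+\tfrac2S I.$$
Thus $(P-\Phi)^{n_i}\succeq P^{n_{i+1}}-\frac2SI$. The operator of the event that a walk contains a faulty step is therefore
$$\frac1S\sum_{i\le S}\big(P^{n_i}-(P-\Phi)^{n_i}\big)\ \preceq\ \frac1S\sum_{i\le S}\big(P^{n_i}-P^{n_{i+1}}\big)+\frac2SI\ \preceq\ \frac3SI .$$
Its kernel is symmetric and nonnegative, so its norm is its largest eigenvalue, which is at most $3/S$.

Label a vertex of the new game by $(i,\ell(u_i))$, where $i$ is the first index with $u_i\notin Z$. If there is no such index, use any label. We cover the violations by three events.

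- Some coordinate makes a walk with a faulty step. Tensoring with Markov operators does not increase norms, so this event has norm at most $3k/S\le\gamma$.
- Some refreshed coordinate has an end in $Z$. This event has norm at most $2k\sqrt{\mu(Z)}\le\gamma$.
- The constraint is violated, but neither event above occurs. Then $\{i:u_i\in Z\}=\{i:v_i\in Z\}$, and no coordinate in this set is refreshed. Either the set is $[k]$, or the first coordinate outside it is refreshed. Given either end of the constraint, this has probability at most $\gamma$. By Cauchy–Schwarz, the norm is at most $\gamma$.

The total is at most $3\gamma\le\rho$. □

### 3.2. A resistant weighted instance

For a random vector $Y$, put $[Y]=\mathbb E\min(1,\|Y\|)$. This quantity satisfies the triangle inequality.

Let $\sigma^1,\sigma^2$ be independent and uniform in $\{\pm1\}^R$. Obtain $\sigma^3,\sigma^4$ by exchanging their entries on a uniformly random set of coordinates. Then $\sigma^3,\sigma^4$ are also independent and uniform, and $\sigma^1+\sigma^2=\sigma^3+\sigma^4$. Each vector of the first pair is $\frac12$-correlated with each vector of the second. For $F:\{\pm1\}^R\to\mathbb R^K$, define
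$$\Delta F=F(\sigma^1)+F(\sigma^2)-F(\sigma^3)-F(\sigma^4).$$
Let $\Pi_A$ be the nearest-point projection onto the centered ball of radius $A$.

**Lemma 6.** *For all $C\ge1$ and $\varepsilon>0$ there are $A\ge1$ and $\eta,\theta>0$, independent of $R$, with the following property. Suppose that $F$ is odd, $\mathbb E\|F\|\le C$, and $[\Delta F]\le\eta$. Suppose also that all the vectors $c_a(F)=\mathbb E[\sigma_a\Pi_AF(\sigma)]$, $a\in[R]$, have norm at most $\theta$. Then $\mathbb E\psi(\|F\|)\ge\beta(\psi)-\varepsilon$ for all $\psi\in\Psi$.*

*Proof.* Let $p(t)=\Pr(\|F\|>t)$. By hypercontractivity [21, Ch. 9], two $\frac12$-correlated points both lie in a given set of measure $p$ with probability at most $p^{4/3}$. If $t\ge1$ and $\|F(\sigma^1)\|>4t$, then either $\|\Delta F\|\ge1$ or one of the other three values has norm above $t$. So
$$p(4t)\le\eta+3p(t)^{4/3}.$$
For $t\ge t_0=10^6C$, Markov's inequality bounds the last term by $p(t)/32$. With $A=4^it_0$ we get $p(A)\le32^{-i}+2\eta$. Choosing first $i$ and then $\eta$ makes $A^2(4p(A)+\eta)$ as small as we wish.

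Let $H=\Pi_AF$. We have $\|\Delta H\|\le4A$, and $\Delta H=\Delta F$ except with probability $4p(A)$. Expanding in the Walsh basis,
$$\sum_{S\ne\emptyset}\big(4-8\cdot2^{-|S|}\big)\|\hat H(S)\|^2=\mathbb E\|\Delta H\|^2\le16A^2\big(4p(A)+\eta\big).$$
The coefficient is zero for $|S|=1$ and at least 2 for $|S|\ge2$. Also $\hat H(\emptyset)=0$, since $H$ is odd. We can therefore ensure that $[F-L]\le\varepsilon/2$, where $L(\sigma)=\sum_ac_a(F)\sigma_a$.

By Parseval, $\sum_a\|c_a(F)\|^3\le A^2\theta$. Let $Bg$ be a Gaussian vector with the covariance of $L$, where $g$ is standard in $\mathbb R^K$. For small $\theta$, Lyapunov's central limit theorem gives
$$|\mathbb E\psi(\|L\|)-\mathbb E\psi(\|Bg\|)|\le\varepsilon/2,$$
uniformly in $R$ and $\psi\in\Psi$. Finally, $\|Bg\|$ is the product of the independent variables $\|g\|$ and $\|Bg\|/\|g\|$. Hence $\mathbb E\psi(\|Bg\|)\ge\beta(\psi)$. □

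Take a loopless game and an integer $J$. Put $M=2J^2$, $t_j=M^j$, $d_0=1$, and $d_j=2t_j$ for $1\le j\le J$. Let $Q>d_J$ be odd.

The weighted instance $\mathcal W$ has vertex set $W=U\times\mathbb Z_Q^R$. It carries the measure $\nu$, the product of $\mu$ and the uniform measure. For $z=(u,y)$ we write $z+w=(u,y+w)$. A random edge has a uniform *level* $j\in\{0,\dots,J\}$ and length $d_j$. With $\sigma$ uniform in $\{\pm1\}^R$, its ends are as follows.

- At level $j\ge1$, they are $z-t_j\sigma$ and $z+t_j\sigma$, where $z\sim\nu$.
- At level 0, they are $(u,y)$ and $(v,y^*)$, where $(u,v,\pi)$ is a random constraint, $y$ is uniform, and $y^*_{\pi(a)}=y_a+\sigma_a$.

At each level the two ends are distinct and exchangeable, and each has law $\nu$.

**Proposition 7.** *For every $\varepsilon\in(0,1)$ there is $J$ such that, for every odd $Q>d_J$, there is $\zeta>0$, independent of $R$, with the following property. If the game has value at most $\zeta$, then $\mathcal W$ is $\varepsilon$-resistant.*

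*Proof.* Suppose that $x$ and $\psi$ violate (2), and write $\beta=\beta(\psi)$. Then $\varepsilon<\beta\le1$, $\mathbb E_e\tau_e\le1/\varepsilon$, and $\mathbb E_e\psi(\tau_e)<\beta-\varepsilon$. We bound the value of the game from below. The symbol $o(1)$ denotes a quantity that tends to zero as $J\to\infty$, at a rate depending only on $K$ and $\varepsilon$.

*Choosing a level.* For $j\ge1$, let
$$F_j(z,\sigma)=\frac{x(z+t_j\sigma)-x(z-t_j\sigma)}{2t_j}.$$
If $i$ is uniform among the $M$ odd integers in $(-M,M)$, telescoping gives
$$F_{j+1}(z,\sigma)=\mathbb E_i\,F_j(z+it_j\sigma,\sigma). \tag{4}$$
Let $\Theta(w)=\sqrt{1+\|w\|^2}$. By convexity, $b_j=\mathbb E\,\Theta(F_j)$ is nonincreasing in $j$.

Let $a_j$ be the mean stretch at level $j$, so that $a_j\le(J+1)/\varepsilon$. Put $C_0=8/\varepsilon^2$. On at least a fraction $\varepsilon/2$ of the levels, the mean of $\psi(\tau_e)$ is at most $\beta-\varepsilon/2$. On at most a fraction $\varepsilon/8$, we have $a_j>C_0$. So for large $J$, at least $\varepsilon J/4$ levels $j\in[2,J-1]$ satisfy
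$$\mathbb E\psi(\|F_j\|)\le\beta-\varepsilon/2,\qquad\mathbb E\|F_j\|\le C_0. \tag{5}$$
At these levels $1\le b_j\le1+C_0$, so one of them has $b_j-b_{j+1}\le4C_0/(\varepsilon J)$. Fix it, and write $F=F_j$ and $t=t_j$.

Let $Y=F(z+it\sigma,\sigma)$ and $Y'=F_{j+1}(z,\sigma)$. By (4), the nonnegative variable
$$\Theta(Y)-\Theta(Y')-\nabla\Theta(Y')\cdot(Y-Y')$$
has mean $b_j-b_{j+1}$. On the ball of radius $T$, the Hessian of $\Theta$ is at least $(1+T^2)^{-3/2}I$. Consequently, if $T$ grows slowly with $J$,
$$[Y-Y']\le\frac{2C_0}{T}+\Big(2(1+T^2)^{3/2}(b_j-b_{j+1})\Big)^{1/2}=o(1). \tag{6}$$

*Stability of $F$.* Consider two ways of passing from $(z,\sigma)$ to a pair $(z^*,\sigma^*)$:

(A) $z^*=z+t\sigma'$ for an independent uniform sign vector $\sigma'$, and $\sigma^*=\sigma$;

(B) $(z,z^*)$ is a level-0 edge with permutation $\pi$, independent of $\sigma$, and $\sigma^*_{\pi(a)}=\sigma_a$.

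In both cases $(z^*,\sigma^*)$ has the law of $(z,\sigma)$. Moreover, for each integer $n$, the pair $(z+n\sigma,z^*+n\sigma^*)$ has the law of $(z,z^*)$.

We also have $\mathbb E\|x(z)-x(z^*)\|\le t(J+1)/\varepsilon$. In case (B) this follows from the bound on $a_0$. In case (A) it follows by splitting the move into $M/2$ edges of level $j-1$. Therefore
$$\mathbb E\|F_{j+1}(z-it\sigma,\sigma)-F_{j+1}(z^*-it\sigma^*,\sigma^*)\|\le\frac{J+1}{\varepsilon M}=o(1).$$
Applying (6) twice, we find that in both cases
$$[F(z,\sigma)-F(z^*,\sigma^*)]=o(1). \tag{7}$$

Now observe that
$$F(z+t\sigma^2,\sigma^1)+F(z-t\sigma^1,\sigma^2)=\frac{x(z+t(\sigma^1+\sigma^2))-x(z-t(\sigma^1+\sigma^2))}{2t}.$$
The right side is unchanged when $(\sigma^1,\sigma^2)$ is replaced by $(\sigma^3,\sigma^4)$. Four applications of (7) in case (A) give $\mathbb E_z[\Delta F(z,\cdot)]=o(1)$.

*Labels for $W$.* Take $A,\eta,\theta$ from Lemma 6 with parameters $16C_0/\varepsilon$ and $\varepsilon/4$. Write $c_a(z)=c_a(F(z,\cdot))$; each $F(z,\cdot)$ is odd.

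By (5), the set of $z$ with $\mathbb E_\sigma\psi(\|F(z,\sigma)\|)<\beta-\varepsilon/4$ has measure at least $\varepsilon/4$. The lemma's bounds on $\mathbb E\|F\|$ and $[\Delta F]$ fail on a set of measure at most $\varepsilon/16+o(1)$. Hence, for large $J$, we have $\max_a\|c_a(z)\|>\theta$ on a set of measure at least $\varepsilon/8$.

Give $z$ the list $\{a:\|c_a(z)\|\ge\theta/2\}$, which has at most $4A^2/\theta^2$ elements. On a level-0 edge,
$$\max_a\|c_a(z)-c_{\pi(a)}(z^*)\|\le2A\,\mathbb E_\sigma\min\big(1,\|F(z,\sigma)-F(z^*,\sigma^*)\|\big).$$
By (7) in case (B), the right side has mean $o(1)$. We now fix $J$ large. Then, with probability at least $\varepsilon/16$, the permutation $\pi$ maps some member of the list of $z$ into the list of $z^*$. Independent random choices from the lists show that some $\lambda:W\to[R]$ satisfies
$$\Pr\big(\lambda(z^*)=\pi(\lambda(z))\big)\ge\gamma_0:=\frac{\varepsilon}{16}\Big(\frac{\theta^2}{4A^2}\Big)^2 .$$

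*Labels for $U$.* Since $Q$ is odd, the $\pm1$ walk on $\mathbb Z_Q$ has maximal correlation less than 1. By [22], there is $q\in(1,2)$, depending only on $Q$, such that all tensor powers of its operator are contractions from $L^q$ to $L^2$. Put $c=(1/q-1/2)/2$. Using this bound in both directions and taking the geometric mean, we get
$$\Pr(y\in B,\ y+\sigma\in B')\le\big(\Pr(B)\Pr(B')\big)^{1/2+c}\qquad(B,B'\subseteq\mathbb Z_Q^R).$$
Let $p_u(a)=\Pr_y(\lambda(u,y)=a)$, and set $w_a=p_u(a)p_v(\pi(a))$. Then $\sum_a\sqrt{w_a}\le1$, and so
$$\gamma_0\le\mathbb E\sum_aw_a^{1/2+c}\le\mathbb E\Big(\sum_aw_a\Big)^c\le\Big(\mathbb E\sum_aw_a\Big)^c .$$
Labeling each $u$ independently according to $p_u$ shows that the value is at least $\gamma_0^{1/c}$. Any smaller $\zeta$ proves the proposition. □

### 3.3. Repairing all violated edges

A *$\delta$-realization* is a placement with $|\tau_e-1|\le\delta$ on every edge. Suppose that the edges of a graph are marked good or bad. An *$r$-chain* is a non-backtracking walk that starts with a bad edge and never uses more than $2r$ good edges in a row.

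**Lemma 8.** *Let $\delta\in(0,1)$, $b\ge1$, and let $r\ge6b/\delta$ be an integer. Let $G$ have girth greater than $2r+1$ and lengths in $[1,b]$. Let $p$ be a placement in the centered disc of radius $b$ with $|\tau_e(p)-1|\le\delta/2$ on all good edges. If $r$-chains have bounded length, then $G$ has a $\delta$-realization in $\mathbb R^2$.*

*Proof.* For a directed bad edge $e$, let $H(e)$ be the largest number of bad edges in a chain starting with $e$. Let $\bar e$ be the reverse of $e$. Suppose that a good path of at most $2r$ edges, possibly empty, leads from the head of $e$ to the tail of a directed bad edge $f\ne\bar e$. Then concatenation gives $H(e)>H(f)$.

Orient each bad edge so that $H(e)\le H(\bar e)$. Let $T_e$ be the ball of radius $r$ around its head in the graph of good edges. By the girth assumption, $T_e$ is a tree. These trees are disjoint: if $T_e$ met $T_f$ for $e\neq f$, we would have
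$$H(e)>H(\bar f)\ge H(f)>H(\bar e)\ge H(e).$$
Also, if the tail of $f$ lies in $T_e$, then $H(e)>H(f)$.

Put $x=p$ outside the trees, and process the trees in decreasing order of $H(e)$. When we reach $T_e$, the tail of $e$ has already been placed. Regard it as the parent of the head, and proceed down the tree. If $v$ has parent $u$ and $d=d_{uv}$, let $x_v$ be a point nearest to $p_v$ in the annulus
$$\{w:(1-\delta)d\le\|w-x_u\|\le(1+\delta)d\}.$$
This point lies on the segment $[x_u,p_v]$ or within distance $d$ of $p_v$. By induction, all points stay in the disc of radius $2b$.

The offset $o_v=\|x_v-p_v\|$ is thus at most $3b$ at the head of $e$. Along a good edge we have $\big|\|p_v-x_u\|-d\big|\le o_u+\delta d/2$, and hence
$$o_v\le\max(0,\ o_u-\delta/2).$$
So the offset vanishes at depth $r$.

Bad edges and tree edges have the required stretch by construction. Every other edge is good, and each of its ends is at depth $r$ or outside the trees. Its ends have therefore not moved. □

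**Proposition 9.** *Fix $\varepsilon,\delta\in(0,1)$ and $J$. Let $Q$ be odd and so large that $b=Q/2\pi$ satisfies $b\ge d_J$ and $2b\sin(d_j/2b)\ge(1-\delta/2)d_j$ for all $j$. There are a constant $\rho>0$, independent of $R$, and a randomized polynomial-time algorithm that turns $\mathcal W$ into a simple graph $G$ with lengths in $\{d_0,\dots,d_J\}$, such that with probability at least $0.9$:*

*(a) if the game has a labeling whose violations have norm at most $\rho$, then $G$ has a $\delta$-realization in $\mathbb R^2$;*

*(b) if $\mathcal W$ is $\varepsilon$-resistant, then $G$ is $5\varepsilon$-resistant.*

*Proof.* Let $N$ be the larger of $|W|^2$ and a sufficiently large constant. In this proof $o(\cdot)$ refers to $N\to\infty$. Replace each $z\in W$ by a cloud of $n_z=\lceil N\nu(z)\rceil$ vertices. There are at most $2N$ vertices in all.

For an integer constant $D$ chosen below, draw $m_j=DN(d_J/d_j)^\alpha$ independent edges of each level $j$. Attach each end to a uniform vertex of the corresponding cloud. With weights $d_e^\alpha$, all levels have equal total weight. Write $\sum_jm_j=D'N$, and put
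$$g=\left\lfloor\frac{\log N}{4\log(4D')}\right\rfloor.$$
To obtain $G$, delete every edge on a cycle of length at most $g$, counting parallel edges as cycles of length 2.

Let $w_j$ be the joint law of the ends at level $j$, and define
$$\mathbf A(z,z')=\frac{2\sum_jm_jw_j(z,z')}{\sqrt{n_zn_{z'}}}.$$
Since $n_z\ge N\nu(z)$ and each $w_j$ has marginals $\nu$, we have $\|\mathbf A\|\le2D'$. Two given vertices in the clouds of $z$ and $z'$ are joined by $\mathbf A(z,z')/\sqrt{n_zn_{z'}}$ sampled edges in expectation.

A cycle uses distinct, independent samples. So the expected number of cycles of length $l\le g$ is at most
$$\operatorname{trace}\mathbf A^l\le|W|(2D')^g\le N^{3/4}.$$
Thus, with probability $1-o(1)$, only $o(N)$ edges are deleted.

*Proof of (b).* Take $\Lambda=\sqrt K\,d_J/\varepsilon$ and a finite $(\varepsilon/2)$-dense set $\Gamma\subset[0,\Lambda]^K$. Fix a $\Gamma$-valued placement, a level, and an ordered pair of points of $\Gamma$. Consider the fraction of sampled edges of that level whose ends are placed at that pair. By Hoeffding's inequality, it is within
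$$\varepsilon'=\frac{\varepsilon}{|\Gamma|^2(1+\sqrt K\Lambda)}$$
of its mean, except with probability $2\exp(-2\varepsilon'^2DN)$. There are at most $|\Gamma|^{2N}$ placements. So we can choose $D$, depending only on $\varepsilon$ and $J$, such that all these estimates hold with probability $1-o(1)$.

For a fixed placement, define a random placement of $W$ by choosing one vertex independently from each cloud. The expected sample average of $\psi(\tau_e)+\varepsilon\tau_e$ equals the expected average on $\mathcal W$ for this random placement. By resistance, it is at least $\beta(\psi)-\varepsilon$.

The summand is at most $1+\sqrt K\Lambda$, so sampling and deletion each cost at most $\varepsilon$. Rounding a placement in $[0,\Lambda]^K$ to $\Gamma$ costs at most $2\varepsilon$. Hence every placement of $G$ in $[0,\Lambda]^K$ satisfies
$$\mathbb E_e[\psi(\tau_e)+\varepsilon\tau_e]\ge\beta(\psi)-5\varepsilon\qquad(\psi\in\Psi). \tag{8}$$

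Given an arbitrary placement, translate it by a uniform vector of $[0,2\Lambda]^K$, and apply $t\mapsto\operatorname{dist}(t,2\Lambda\mathbb Z)$ to each coordinate. This folding increases no stretch. It changes $\tau_e$ with probability at most $\sqrt K\,d_e\tau_e/\Lambda\le\varepsilon\tau_e$. By (8), the original placement satisfies $\mathbb E_e[\psi(\tau_e)+2\varepsilon\tau_e]\ge\beta(\psi)-5\varepsilon$. This proves (b).

*Proof of (a).* Put $r=\lceil6b/\delta\rceil$ and $\rho=(4D')^{-6(2r+1)}$. Fix a labeling $\ell$ as in the statement. Call an edge bad if it has level 0 and comes from a violated constraint. Place the whole cloud of $(u,y)$ at the point of the circle of radius $b$ with angle $2\pi y_{\ell(u)}/Q$. By the choice of $Q$, good edges have $|\tau_e-1|\le\delta/2$.

Let $\mathbf B$ be the contribution of bad edges to $\mathbf A$. For a level-0 edge $(z,z^*)$ and functions $f,f'$ on $W$, Cauchy–Schwarz in the variable $y$ gives
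$$\mathbb E[1_{\rm bad}f(z)f'(z^*)]\le\mathbb E\big[1_{\rm bad}\|f(u,\cdot)\|_2\|f'(v,\cdot)\|_2\big]\le\rho\|f\|_2\|f'\|_2 .$$
Hence $\|\mathbf B\|\le2D'\rho$.

Consider paths with $g$ edges that are bad at $l$ prescribed positions. Their expected number is at most $\mathbf n^\top\mathbf C_1\cdots\mathbf C_g\mathbf n$. Here $\mathbf n=(\sqrt{n_z})_z$, and $\mathbf C_i$ is $\mathbf B$ at the prescribed positions and $\mathbf A$ elsewhere. This expression is at most $2N(2D')^g\rho^l$.

An $r$-chain with $g$ edges in $G$ is a path with at least $g/(2r+1)$ bad edges. Summing over the sets of bad positions, the expected number of such chains is at most
$$2N(4D')^g\rho^{g/(2r+1)}=2N(4D')^{-5g}=O(N^{-1/4}).$$
So with probability $1-o(1)$ all chains have fewer than $g$ edges, and Lemma 8 applies. □

### 3.4. Exact lengths and the main theorem

It remains to absorb the tolerance $\delta$. For an integer $h\ge10$, form $G^{(h)}$ by replacing each edge $e=\{u,v\}$, of length $d$, with the following gadget.

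- Take two new sets $A_e,B_e$ of $h$ vertices each. Join every vertex of $A_e$ to every vertex of $B_e$ by a *long* edge of length $h^2d$.
- Join each vertex of $A_e$ to $u$, and each vertex of $B_e$ to $v$, by $h^{2\alpha}$ internally disjoint paths. Each path consists of two *short* edges of length $d$.

The weight of a gadget is proportional to $d^\alpha$, and its short edges carry the fraction $4/(h+4)$ of that weight. For a placement $x$ of $G^{(h)}$, let $\bar x=h^{-2}x|_V$. For a long edge $f$ in the gadget of $e$, put $\bar\tau_f=\tau_e(\bar x)$.

**Lemma 10.** *(a) If $G$ has an $h^{-2}$-realization in $\mathbb R^2$, then $G^{(h)}$ has a realization in $\mathbb R^2$.*

*(b) If a placement of $G^{(h)}$ has mean stretch $T$, then the weighted average of $|\tau_f-\bar\tau_f|$ over long edges is at most $5T/h$.*

*(c) If $G$ is $\varepsilon$-resistant, then $G^{(h)}$ is $(2\varepsilon+5/h)$-resistant.*

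*Proof.* (a) Multiply the placement by $h^2$, so that $\big|\|x_u-x_v\|-h^2d\big|\le d$. Put all of $A_e$ at $x_u$. Put all of $B_e$ at distance $h^2d$ from $x_u$ on the ray through $x_v$. Two edges of length $d$ can span any distance in $[0,2d]$ in the plane, so the short paths can be placed exactly.

(b) For $f=\{a,a'\}$ with $a\in A_e$ and $a'\in B_e$,
$$|\tau_f-\bar\tau_f|\le\frac{\|x_a-x_u\|+\|x_{a'}-x_v\|}{h^2d}.$$
Bound each norm by the mean length of the corresponding short paths. The average in question is then at most $4/h^2$ times the mean stretch of the short edges. The latter is at most $(h+4)T/4$.

(c) The long edges have mean stretch at most $(1+4/h)T$. By (b), $\bar x$ has mean stretch at most $2T$. Using (b) again,
$$\mathbb E_f\psi(\tau_f)\ \ge\ \mathbb E_e\psi(\tau_e(\bar x))-\frac{5T+4}h\ \ge\ \beta(\psi)-\varepsilon(1+2T)-\frac5h(1+T).\qquad□$$

**Theorem 11.** *Fix $K\ge2$, an integer $\alpha\ge0$, and $\varepsilon>0$. There is a randomized polynomial-time reduction from 3SAT to DGP instances, with integer lengths bounded by a constant, such that with probability at least $0.9$:*

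*(a) if the formula is satisfiable, the instance has an exact realization in $\mathbb R^2$;*

*(b) otherwise, the instance is $\varepsilon$-resistant, and for every placement in $\mathbb R^K$ there is a random variable $s\ge0$, independent of $\chi$, with*
$$\sup_{\psi\in\Psi}\big|\mathbb E_e\psi(\tau_e)-\mathbb E\psi(s\chi)\big|\le2\varepsilon\,(1+\mathbb E_e\tau_e). \tag{9}$$

*Proof.* Assume $\varepsilon<1$. Put $\varepsilon_0=\varepsilon/11$, $h=\lceil10/\varepsilon_0\rceil$ and $\delta=h^{-2}$. Using the parameter $\varepsilon_0$, choose in this order: $J$ from Prop. 7, $Q$ as in Prop. 9, $\zeta$ from Prop. 7, and $\rho$ from Prop. 9. None of them depends on the label set.

Apply Prop. 5 with $\rho$ and $\zeta$. Its label set is fixed, so $\mathcal W$ has polynomial size. Sample $G$ by Prop. 9, and output $G^{(h)}$. Lemma 10 gives (a). It also gives resistance in (b), since $10\varepsilon_0+5/h\le\varepsilon$.

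For (9), consider $\mathbb E\psi(s\chi)-\mathbb E_e\psi(\tau_e)$ as a function of $\psi$ and of the law of $s$. It is affine in both arguments. It is continuous on $\Psi$, which is convex and compact under pointwise convergence. By resistance, its max-inf value is at most $\varepsilon(1+\mathbb E_e\tau_e)$. The minimax theorem [23] gives a single law of $s$ for which the difference is at most $2\varepsilon(1+\mathbb E_e\tau_e)$ for all $\psi$. Replacing $\psi$ by $1-\psi$ gives the absolute value. □

Conversely, the naive algorithm with a random $s$ gives every edge of a feasible instance the stretch law $s\chi$. So every law in (9) is attained in expectation.

**Theorem 12.** *Fix $K\ge2$, an integer $\alpha\ge0$, an admissible loss $\varphi$, and $\varepsilon>0$. It is NP-hard under randomized reductions to distinguish instances realizable in $\mathbb R^2$ from instances on which every placement in $\mathbb R^K$ has error at least $\beta(\varphi)-\varepsilon$.*

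*Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the infimum of the expected errors that polynomial-time algorithms can guarantee on feasible instances is $\beta(\varphi)$. The rescaled naive algorithm attains this infimum to arbitrary precision.*

*Proof.* Define
$$\varphi_A(t)=\min\Big(A,\ \inf_{t'\ge0}\big(\varphi(t')+A|t-t'|\big)\Big).$$
Then $\varphi_A/A\in\Psi$, and $\varphi_A$ increases to $\varphi$ as $A\to\infty$. Also $\varphi_A(t)=A$ for large $t$. So the functions $s\mapsto\mathbb E\varphi_A(s\chi)$ extend continuously to $[0,\infty]$, and their increasing limit is everywhere at least $\beta(\varphi)$. By compactness, $\beta(\varphi_A)\ge\beta(\varphi)-\varepsilon/2$ for some $A$.

If $\operatorname{err}_\varphi(x)\le\beta(\varphi)$, then the mean stretch is at most $T=(\beta(\varphi)+C)/c$, by Def. 1. On an $\varepsilon'$-resistant instance, such a placement has
$$\operatorname{err}_\varphi(x)\ge\beta(\varphi_A)-A\varepsilon'(1+T).$$
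Thm. 11 with $\varepsilon'=\varepsilon/(2A(1+T))$ proves the first statement.

Suppose that an algorithm has expected error at most $\beta(\varphi)-3\varepsilon$ on feasible instances. By Markov's inequality, it reaches error at most $\beta(\varphi)-2\varepsilon$ with probability bounded away from zero. Repeating it distinguishes the two cases. Together with Prop. 2, this proves the rest. □

## 4. The *i*DGP case

Fix a rational $\omega\ge1$, and suppose that each edge carries an interval $[L_e,\omega L_e]$. We normalize the interval MDE of [1] as
$$\operatorname{ierr}(x)=\frac{\sum_{e=\{u,v\}}\operatorname{dist}\big(\|x_u-x_v\|,[L_e,\omega L_e]\big)}{\sum_eL_e}.$$
An instance is feasible if $\operatorname{ierr}(x)=0$ for some $x$. In Step 1 of the naive algorithm, the equations become two-sided inequalities. Define
$$\varphi(t)=\operatorname{dist}(t,[1,\omega]),\qquad f(s)=\mathbb E\varphi(s\chi),\qquad\beta_\omega=\min_{s\ge0}\max\{f(s),f(\omega s)\}.$$

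**Theorem 13.** *Fix $K\ge2$, a rational $\omega\ge1$, and $\varepsilon>0$. On feasible instances with ratio $\omega$, the rescaled naive algorithm has expected $\operatorname{ierr}$ at most $\beta_\omega+\varepsilon$. It is NP-hard under randomized reductions to distinguish such instances feasible in $\mathbb R^2$ from those on which every placement in $\mathbb R^K$ has $\operatorname{ierr}\ge\beta_\omega-\varepsilon$.*

*Proof.* The SDP solution gives edge $e$ a length $\lambda_eL_e$ with $\lambda_e\in[1,\omega]$. The expected error of this edge is $L_ef(\lambda_es)$. Since $f$ is convex, $f(\lambda_es)\le\max\{f(s),f(\omega s)\}$. This proves the first claim, with precision handled as in Prop. 2.

The set of pairs that dominate $(f(s),f(\omega s))$ for some $s$ is convex, and it misses the open quadrant $(-\infty,\beta_\omega)^2$. Separation gives $q\in[0,1]$ with $qf(s)+(1-q)f(\omega s)\ge\beta_\omega$ for all $s$. Since $f\ge0$, we may take $q$ rational at a cost of $\varepsilon/3$. The admissible loss
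$$\tilde\varphi(t)=q\varphi(t)+(1-q)\varphi(\omega t)$$
then has $\beta(\tilde\varphi)\ge\beta_\omega-\varepsilon/3$.

Take $G$ from Thm. 12 with loss $\tilde\varphi$, $\alpha=1$ and tolerance $\varepsilon/3$, and form $G^{(h)}$. Give each edge of length $d$ one of the intervals $[d,\omega d]$ and $[d/\omega,d]$. Short edges get the first kind. In each gadget, give the first kind to a set of long edges that accounts for the fraction $q$ of $\sum L_e$ over its long edges. This is possible when $h$ is a multiple of a suitable integer. If $G$ is realizable in the plane, the new instance is feasible in the plane by Lemma 10(a).

In the other case, let $x$ satisfy $\operatorname{ierr}(x)\le\beta_\omega$. Since $\beta_\omega\le f(0)=1$, its mean stretch is at most $\omega+1$. If every long edge $e$ had stretch $\bar\tau_e$, the normalized error of the long edges would be exactly $\operatorname{err}_{\tilde\varphi}(\bar x)$, which is at least $\beta_\omega-2\varepsilon/3$.

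By Lemma 10(b), the true normalized error of the long edges differs from this by at most $5\omega(\omega+1)/h$. Short edges contribute at most a fraction $4\omega/h$ of the denominator of $\operatorname{ierr}$. Taking $h$ large gives $\operatorname{ierr}(x)\ge\beta_\omega-\varepsilon$. □

## 5. Numerical values

For the MDE, the derivative of $\mathbb E|s\chi-1|$ in $s$ is $\mathbb E[\chi\operatorname{sign}(s\chi-1)]$. Weighting the chi density by its argument adds one degree of freedom. So the best $s^{-2}$ is the median $m_{K+1}$ of the chi-squared law with $K+1$ degrees of freedom. The other thresholds in Table 1 come from minimizing a quadratic.

| error measure | $\alpha$ | $\varphi(t)$ | $\beta(\varphi)$ | $K=2$ | $K=3$ |
|---|---|---|---|---|---|
| MDE / mean length | 1 | $\lvert t-1\rvert$ | $2\Pr(\chi^2\le m_{K+1})-1$ | 0.387 | 0.320 |
| normalized stress | 2 | $(t-1)^2$ | $1-(\mathbb E\chi)^2/K$ | 0.215 | 0.151 |
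| mean squared relative error | 0 | $(t-1)^2$ | $1-(\mathbb E\chi)^2/K$ | 0.215 | 0.151 |
| normalized s-stress | 4 | $(t^2-1)^2$ | $2/(K+2)$ | 0.500 | 0.400 |

Table 1: Optimal worst-case errors on feasible instances, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

In $\mathbb R^3$, the scale $s=1/\sqrt3$ used in [1] gives a normalized MDE of $0.323$, against the threshold $0.320$. So feasibility alone, even with bounded integer lengths, cannot be the condition that the referee of [1] asked for. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time descent or other post-processing improves the worst-case guarantee of the rescaled starting point.

The much smaller errors observed in [1] must therefore come from further structure in protein instances. The range of the lengths is one candidate, since our instances use many widely separated scales. When all lengths are equal, sending each vertex to a random corner of a regular simplex already gives expected normalized MDE $1/(K+1)$.

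Three questions remain open. What is the threshold on instances feasible on the line, where our circle construction is unavailable? What is it for losses of sublinear growth, which do not control the mean stretch? Can the sampling in Prop. 9 be derandomized?
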